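# THE PARTITIONS OF THE CUBE THAT ARE EASIEST TO CLASSIFY

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** Two classes are generated by a partition $\Omega_0\cup\Omega_1$ of the cube $[0,1]^k$. A uniformly distributed point of the cube is observed with a Gaussian error of covariance $\sigma^2I$, and its class has to be recognized. We ask which partitions have the least Bayes error. If the classes have equal volumes, then the error is at least
$$2\int_0^{1/2}\Phi(-t/\sigma)\,dt$$
for all $k$ and $\sigma$, and this value is attained only by halving one coordinate. The corresponding sharp bound holds for a family of non-uniform priors and non-Gaussian errors. Our main result concerns unequal classes. For every $\sigma_0$ there is $\delta>0$ such that coordinate slabs are the only optimal sets of volume $v$, simultaneously for all $|v-1/2|\le\delta$, all $\sigma\le\sigma_0$, and all dimensions. The dimension-free isoperimetric property of slabs is the limiting case $\sigma\to0$.

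*2020 Mathematics Subject Classification.* Primary 62H30; Secondary 62C10, 60E15.

## 1. Introduction

The accuracy of a classifier is limited by the size of the learning sample and by the overlap of the classes. The second limitation is measured by the Bayes error, which no amount of data can reduce.

In Fisher's model the classes are two points, and the Bayes error depends only on the distance between them. Zalessky and Lukashevich [19] replaced the points by two sets that partition the cube, and they estimated these sets from a learning sample. The Bayes error in their model depends on the shape of the partition. We determine the most favorable shape among all Borel partitions with given, nearly equal, volumes.

Problems of this kind have been solved for other priors. Half-spaces are optimal for a Gaussian prior [5, 15]. A single coordinate is optimal for balanced classes on the vertices of the cube with randomly flipped bits [17]. See [12, 13] for recent information-theoretic results on the vertices, including Gaussian observations. Neither the rotational symmetry of the first case nor the spectral bound of [17] suffices for the solid cube. There the spectral bound is of order $\sigma^2$ for small $\sigma$, while the least error is of order $\sigma$.

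As $\sigma\to0$, our question becomes the relative isoperimetric problem in the cube. Slabs solve that problem for volume $1/2$ (Hadwiger [10]; see also [4]) and for nearby volumes in each fixed dimension [9]. The closest result is that of Yu [18], who recently obtained an interval of volumes independent of the dimension. Theorem 4.2 below gives an interval that serves all dimensions and all noise levels $0<\sigma\le\sigma_0$. It implies the existence of Yu's interval, although his interval is explicit and ours is not.

The first step is a sharp comparison of one noisy coordinate with a Gaussian pair. We apply the two-point maximum principle of Andrews and Clutterbuck [1] to $\Phi^{-1}$ of a solution of the heat equation, a substitution used in [2, 6]. The passage to higher dimensions follows the scheme of [7], whose isoperimetric counterpart is in [4]. We then show that almost optimal sets are close to half-cubes, as in the discrete theorem of [8], and finish with a local comparison. For small $\sigma$, the latter uses the rotation argument of [11].

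## 2. Description of the model

All sets are Borel, and sets that differ by a null set are identified. We write $\varphi$ and $\Phi$ for the density and distribution function of a standard Gaussian variable $G$.

Let $Y$ have the a priori distribution $\mu$ on $[0,1]^k$, and let $X=Y+\varepsilon$, where $\varepsilon$ is independent of $Y$. The observation $X$ belongs to class $\ell$ if $Y\in\Omega_\ell$. This is the model of [19] with class frequencies $\mu(\Omega_\ell)$. A decision rule is the set $B\subset\mathbb R^k$ of observations assigned to class 0. Its error and the Bayes error are
$$\operatorname{err}(\Omega_0,B)=\mu(\Omega_0)+\mathsf P(X\in B)-2\mathsf P(Y\in\Omega_0,X\in B),\qquad R(\Omega_0)=\min_B\operatorname{err}(\Omega_0,B).$$
A *slab* is a set $\{y_i\le v\}$ or $\{y_i\ge1-v\}$. For $v=1/2$ we call it a *half-cube*.

We assume that the pairs $(Y_i,\varepsilon_i)$ are independent and identically distributed, and that

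a) $Y_1$ is distributed as $1/2+\psi(G)$, where $\psi$ is odd, Lipschitz, nondecreasing, concave on $[0,\infty)$, and $\sup\psi=1/2$;

b) $\varepsilon_1$ has an even, positive, log-concave density, and its distribution function $F$ is such that $\chi=\Phi^{-1}\circ F$ is concave on $[0,\infty)$.

**Example 2.1.** The Lebesgue measure corresponds to $\psi=\Phi-1/2$, and Gaussian errors to $\chi(t)=t/\sigma$. Laplace errors also satisfy b), since $\chi^{-1}(s)$ is then proportional to the convex function $-\ln(2\Phi(-s))$ for $s\ge0$.

Put
$$R_*=\mathsf E\,F(-|Y_1-1/2|)\in(0,1/2),\qquad \rho=\cos(\pi R_*).$$
The number $R_*$ is the error of the rule $\{x_1\le1/2\}$ for the half-cube $\{y_1\le1/2\}$.

Let $G,G'$ be jointly Gaussian standard variables with correlation $\rho$. Denote by $J=J_\rho$ the distribution function of $(U,U')=(\Phi(G),\Phi(G'))$. It increases with $\rho$, is strictly concave in each argument in $(0,1)^2$, and satisfies $J(1/2,1/2)=(1-R_*)/2$.

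We use the following known results.

**(I)** (Borell [5]; equality case by Mossel and Neeman [15].) Two standard Gaussian vectors with cross-covariance $\rho I$ fall into sets of Gaussian measures $u,w\in(0,1)$, respectively, with probability at most $J(u,w)$. Equality holds only for half-spaces with the same outer normal.

Given nonincreasing $a,b:(0,1)\to[0,1]$, apply (I) to $\{(r,t):\Phi(t)<a(\Phi(r))\}$ and to the analogous set for $b$. This gives
$$\mathsf E\,J(a(U),b(U'))\le J\Big(\int a,\int b\Big).\tag{1}$$
If both integrals are $1/2$ and equality holds, then the two sets are the same half-plane. Hence $a=b$ almost everywhere, and this function is one of
$$1_{(0,1/2)},\qquad 1/2,\qquad \Phi(-c\,\Phi^{-1}(\cdot)),\quad 0<c<\infty.\tag{2}$$

**(II)** (Nelson [16].) $\mathsf E|f(G)g(G')|\le\|f(G)\|_{1+\rho}\|g(G')\|_{1+\rho}$ for every correlation $\rho\in[0,1]$.

**(III)** (Witsenhausen [17].) The maximal correlation $\kappa=\sup\operatorname{Corr}(f(Y),g(X))$ does not depend on $k$.

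**(IV)** (Barchiesi, Brancolini, and Julin [3].) Let a set have Gaussian measure in $[1/4,3/4]$, and let its Gaussian perimeter exceed that of a half-space of the same measure by $\eta$. Then it differs from such a half-space by a set of Gaussian measure at most $c\sqrt\eta$, where $c$ is an absolute constant.

## 3. Properties of balanced partitions

For a bounded Lipschitz function $\zeta$ on $\mathbb R$, put
$$\zeta_s(x)=\Phi^{-1}\big(\mathsf E\,\Phi(\zeta(x+\sqrt s\,G))\big),\qquad s\ge0.$$
The functions $\zeta_s$ and $\zeta_s'$ are uniformly bounded. For $s>0$ the heat equation gives
$$2\partial_s\zeta_s=\zeta_s''-\zeta_s(\zeta_s')^2.\tag{3}$$

**Proposition 3.1.** *Let $\zeta$ and $\omega$ be bounded and Lipschitz, let $\omega$ be odd and nondecreasing, and let*
$$\zeta(x)-\zeta(y)\le2\omega\Big(\frac{x-y}2\Big),\qquad x\ge y.\tag{4}$$
*Then $\zeta_s'(x)\le\omega_s'(0)$ for all $x$ and all $s>0$.*

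*Proof.* It suffices to show that $\zeta_s$ and $\omega_s$ satisfy (4), since $\omega_s$ is odd. Let $M$ bound these functions and their first derivatives. For $\eta>0$, put $E=\eta\exp((3+2M^2)s)$ and
$$W(s,x,y)=\zeta_s(x)-\zeta_s(y)-2\omega_s\Big(\frac{x-y}2\Big)-E(1+x^2+y^2),\qquad x\ge y.$$
This function is negative for $s=0$, for $x=y$, and for large $|x|+|y|$.

Suppose that $W$ vanishes somewhere, and take a zero with the least $s$. At this point $\partial_sW\ge0$, and $W$ has an interior maximum in $(x,y)$. The first derivatives and the second derivative in the direction $(1,-1)$ give
$$\zeta_s'(x)=\omega_s'+2Ex,\qquad\zeta_s'(y)=\omega_s'-2Ey,\qquad\zeta_s''(x)-\zeta_s''(y)-2\omega_s''\le4E.$$
Since $\zeta_s(x)-\zeta_s(y)-2\omega_s>0$ at this point,
$$\zeta_s(x)\zeta_s'(x)^2-\zeta_s(y)\zeta_s'(y)^2-2\omega_s(\omega_s')^2\ge-4M^2E(|x|+|y|).$$
By (3),
$$\partial_sW\le2E+2M^2E(|x|+|y|)-(3+2M^2)E(1+x^2+y^2)<0,$$
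a contradiction. Thus $W<0$, and we let $\eta\to0$. □

**Proposition 3.2.** *Let the assumptions of Proposition 3.1 hold, and let $\mathsf E\,\Phi(-\omega(|G|))=R_*$. Then, for every $h$,*
$$\mathsf E\big[\Phi(\zeta(G));\,G>h\big]\le J\big(\Phi(-h),\mathsf E\,\Phi(\zeta(G))\big).$$

*Proof.* Put $u(s,x)=\Phi(\zeta_s(x))$ and
$$Q(t,h)=\int_h^\infty\varphi(r)\,u(1-t^2,tr)\,dr,\qquad0\le t\le1.$$
The derivative of the integrand in $t$ is $\varphi(r)(ru_x-tu_{xx})=-\partial_r[\varphi(r)u_x(1-t^2,tr)]$. Writing $z=\zeta_{1-t^2}(th)$, we obtain, for $t<1$,
$$\partial_hQ=-\varphi(h)\Phi(z),\qquad\partial_tQ=\varphi(h)\varphi(z)\,\zeta_{1-t^2}'(th).\tag{5}$$

Consider the nondecreasing function $\alpha(t)=\int_0^t\omega_{1-r^2}'(0)\,dr$. Applying (5) to $\omega$ with $h=0$, we find
$$\frac{\alpha(1)}{2\pi}=\frac{1-R_*}2-\frac14.$$
Thus $\alpha(1)<\pi/2$ and $\sin\alpha(1)=\rho$.

Let $\Phi(m)=\mathsf E\,\Phi(\zeta(G))$ and $\widetilde Q(t,h)=J_{\sin\alpha(t)}(\Phi(-h),\Phi(m))$. By Plackett's identity [14], the derivative of a bivariate Gaussian distribution function with respect to the correlation is its density. With $\tilde z=(m+h\sin\alpha)/\cos\alpha$, this gives
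$$\partial_h\widetilde Q=-\varphi(h)\Phi(\tilde z),\qquad\partial_t\widetilde Q=\varphi(h)\varphi(\tilde z)\,\omega_{1-t^2}'(0).\tag{6}$$

The difference $Q-\widetilde Q$ vanishes at $t=0$ and tends to zero uniformly as $|h|\to\infty$. Fix $t_1<1$ and $\eta>0$. If $Q-\widetilde Q-\eta t$ is positive somewhere in $[0,t_1]\times\mathbb R$, then it attains its maximum at a point with $t>0$. There $z=\tilde z$ and $\partial_t(Q-\widetilde Q)\ge\eta$. This contradicts (5), (6), and Proposition 3.1. Letting $\eta\to0$ and $t_1\to1$, we get $Q(1,h)\le\widetilde Q(1,h)$. □

**Theorem 3.1.** *Let conditions a) and b) hold. Then, for every $k$ and all sets $A$ and $B$,*
$$\mathsf P(Y\in A,X\in B)\le J\big(\mu(A),\mathsf P(X\in B)\big).\tag{7}$$
*If $\mu(\Omega_0)=1/2$, then $R(\Omega_0)\ge R_*$, and the half-cubes attain this bound.*

*Proof.* First let $k=1$ and $0<\mathsf P(X\in B)<1$. The function
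$$\gamma(y)=F^{-1}\big(\mathsf P(y+\varepsilon\in B)\big)$$
is 1-Lipschitz. Indeed, shifts of a log-concave density have monotone likelihood ratio. By the Neyman–Pearson lemma, a set of probability $F(t)$ under the shift $y'$ has probability at most $F(t+|y-y'|)$ under the shift $y$.

An odd function $\xi$ that is concave on $[0,\infty)$ satisfies $\xi(x)-\xi(y)\le2\xi((x-y)/2)$ for $x\ge y$. If $x\ge0\ge y$, this is midpoint concavity. Otherwise $\xi(x)-\xi(y)\le\xi(x-y)\le2\xi((x-y)/2)$. Apply this to $\chi$ and $\psi$. For $\zeta(r)=\chi(\gamma(1/2+\psi(r)))$ and $\omega=\chi\circ\psi$ we get
$$|\zeta(r)-\zeta(r')|\le2\omega(|r-r'|/2),\qquad\mathsf E\,\Phi(-\omega(|G|))=R_*.$$

Let $\zeta^*$ be the nondecreasing function such that $\zeta^*(G)$ is distributed as $\zeta(G)$. The set $\{\zeta\le\zeta^*(r)\}$ has Gaussian measure at least $\Phi(r)$. By the Gaussian isoperimetric inequality, its $d$-neighborhood has measure at least $\Phi(r+d)$. Hence $\zeta^*(r+d)\le\zeta^*(r)+2\omega(d/2)$, so $\zeta^*$ satisfies (4). If $\Phi(-h)=\mu(A)$, then
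$$\mathsf P(Y\in A,X\in B)=\mathsf E\big[\Phi(\zeta(G));\,1/2+\psi(G)\in A\big]\le\mathsf E\big[\Phi(\zeta^*(G));\,G>h\big].$$
Proposition 3.2 now proves (7) for $k=1$.

Next let $f=f(Y_1)$ and $g=g(X_1)$ take values in $[0,1]$. Put
$$a(u)=\mathsf P(f>u),\qquad b(w)=\mathsf P(g>w),\qquad\Pi(u,w)=\mathsf P(f>u,g>w).$$
Fubini's theorem, the case $k=1$, and (1) give
$$\mathsf E\,J(f,g)=\mathsf E\,\Pi(U,U')\le\mathsf E\,J(a(U),b(U'))\le J(\mathsf Ef,\mathsf Eg).\tag{8}$$
Denote by $D(f,g)\ge0$ the difference between the two ends of (8).

For general $k$, consider
$$M_i=\mathsf P(Y\in A\mid Y_1,\dots,Y_i),\qquad M_i'=\mathsf P(X\in B\mid X_1,\dots,X_i).$$
Both are martingales for the filtration generated by the pairs $(Y_i,X_i)$. Write $M_i=f_i(Y_i)$ and $M_i'=g_i(X_i)$. The random function $f_i$ depends only on $Y_1,\dots,Y_{i-1}$, and $g_i$ only on $X_1,\dots,X_{i-1}$. Since $J(M_k,M_k')=1_A(Y)1_B(X)$,
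$$J(M_0,M_0')-\mathsf P(Y\in A,X\in B)=\sum_{i=1}^k\mathsf E\,D(f_i,g_i)\ge0.\tag{9}$$
This is (7).

Finally, the function $w\mapsto1/2+w-2J(1/2,w)$ is strictly convex and symmetric about $1/2$. Its minimum is $R_*$ and is attained only at $w=1/2$. □

*Remark 3.1.* If the coordinates are independent but have different distributions satisfying a) and b), then the same proof works with the least of their values $R_*$. This covers Gaussian errors with any nonsingular diagonal covariance matrix.

As above, an asterisk denotes the nondecreasing rearrangement of a random variable as a function of $G$.

**Proposition 3.3.** *Let $f=f(Y)$ and $g=g(X)$ be square integrable. Then*
$$\mathsf Efg\le\mathsf Ef^*(G)g^*(G'),\qquad\mathsf E|fg|\le\|f\|_{1+\rho}\|g\|_{1+\rho}.$$
*If $f$ and $g$ are bounded and $h$ is convex, then $\mathsf Eh(f-g)\ge\mathsf Eh(f^*(G)-g^*(G'))$. The last inequality remains true if the correlation of $G$ and $G'$ is increased.*

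*Proof.* By (7), $\mathsf P(f>s,g>t)\le\mathsf P(f^*(G)>s,g^*(G')>t)$ for any correlation at least $\rho$. Hoeffding's covariance formula gives the first inequality. Applying it to $|f|$ and $|g|$ and using (II), we get the second. For the third, write
$$(f-g-t)_+=\int1_{\{f>s+t\}}(1-1_{\{g>s\}})\,ds.$$
On a bounded interval, $h$ is an affine function plus a positive mixture of the functions $(\cdot-t)_+$. □

## 4. Properties of nearly balanced partitions

From now on $\mu$ is the Lebesgue measure and the errors are Gaussian with covariance $\sigma^2I$. Then
$$R_*=2\int_0^{1/2}\Phi(-t/\sigma)\,dt,\qquad R_*\sim\sigma\sqrt{2/\pi}\quad\text{as }\sigma\to0.$$
Let $\Psi$ be the distribution function of $X_1$, and let $C$ be that of $(Y_1,\Psi(X_1))$. When dealing with sequences, we usually omit the index $n$.

**Proposition 4.1.** (i) *If $f$ and $g$ take values in $[0,1]$, then $\mathsf Ef(Y_1)g(X_1)\le C(\mathsf Ef,\mathsf Eg)$. If both means lie in $(0,1)$, equality holds only when $f$ and $g$ are indicators of two left half-lines or of two right half-lines.*

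(ii) *The maximal correlation $\kappa$ is continuous in $\sigma>0$, and $\kappa<\rho$.*

(iii) *At the point $(1/2,1/2)$ we have $C_{uu}C_{ww}\ge\rho^2C_{uw}^2$.*

*Proof.* (i) We may assume that both means lie in $(0,1)$. The function $\gamma(y)=\sigma\Phi^{-1}(\mathsf Eg(y+\sigma G))$ is 1-Lipschitz, and so is its nonincreasing rearrangement $\bar\gamma$ on $[0,1]$. Let $\Psi(z)=\mathsf Eg$ and $u=\mathsf Ef$. The difference $\bar\gamma(y)-(z-y)$ is nondecreasing, while $\Phi(\bar\gamma(y)/\sigma)$ and $\Phi((z-y)/\sigma)$ have equal integrals over $[0,1]$. Therefore
$$\mathsf Efg\le\int_0^u\Phi(\bar\gamma(y)/\sigma)\,dy\le\int_0^u\Phi((z-y)/\sigma)\,dy=C(u,\mathsf Eg).$$
The second inequality is strict unless $\bar\gamma(y)\equiv z-y$. In that case $\gamma$ has oscillation 1 on $[0,1]$, so it is affine there with slope $\pm1$. The uniqueness part of the Neyman–Pearson lemma identifies $g$. Equality in the first inequality then identifies $f$.

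(ii) Let $\varphi_\sigma$ be the density of $\sigma G$. Since $\Psi'(x)\ge\varphi_\sigma(|x|+1)$, the kernel $\varphi_\sigma(x-y)/\sqrt{\Psi'(x)}$ is bounded in $L^2(dx)$ uniformly in $y\in[0,1]$. It also depends continuously on $\sigma$ in $L^2(dx\,dy)$. Hence $\kappa$ is continuous, and the operator $g\mapsto\mathsf E(g(X_1)\mid Y_1)$ is compact and maps $L^2$ into $L^\infty$.

Thus $\kappa=\mathsf Efg$ for some centered $f,g$ of variance one, with $f$ bounded. Let $c_j$ be the normalized Hermite coefficients of $f^*$. By Proposition 3.3,
$$\kappa\le\Big(\sum_{j\ge1}\rho^{2j}c_j^2\Big)^{1/2}<\rho,$$
because $f^*$ is not linear.

(iii) By (7), $J-C\ge0$, with equality at $(1/2,1/2)$. Comparing the Hessians there, we get
$$-C_{uu}p^2-C_{ww}q^2-2C_{uw}pq\ge\frac{\rho p^2+\rho q^2-2pq}{\sqrt{1-\rho^2}}.$$
Average this inequality for $(p,q)$ and $(p,-q)$ with weights $(1+\rho)/2$ and $(1-\rho)/2$. The right-hand side becomes a positive multiple of $(p-q)^2$. Hence the form $-C_{uu}p^2-C_{ww}q^2-2\rho C_{uw}pq$ is nonnegative. □

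**Proposition 4.2.** *Let $\sigma_n\to\sigma_\infty\in(0,\infty)$, and let the dimensions $k_n$ be arbitrary. Let $f_n(Y)$ and $g_n(X)$ take values in $[0,1]$ and tend to $1/2$ in $L^2$. Let $S$ denote either $J$ or $C$. Then, for some $c>0$ and all large $n$,*
$$S(\mathsf Ef,\mathsf Eg)-\mathsf ES(f,g)\ge c(\operatorname{Var}f+\operatorname{Var}g).$$

*Proof.* Put $u=\mathsf Ef$, $w=\mathsf Eg$, $p=f-u$, $q=g-w$, and $N=\mathsf Ep^2+\mathsf Eq^2$. The left-hand side equals $\mathsf E[D_1(p)+D_2(q)-\Delta(p,q)]$. Here
$$D_1(p)=S(u,w)+S_u(u,w)p-S(u+p,w),$$
$$\Delta(p,q)=S(u+p,w+q)-S(u+p,w)-S(u,w+q)+S(u,w),$$
and $D_2$ is defined symmetrically. The functions $D_1$ and $D_2$ are convex and have minimum zero at the origin.

The density $S_{uw}$ is bounded, uniformly in $n$, when at least one argument lies in $[1/8,7/8]$. For $J$, it is at most $(1-\rho^2)^{-1/2}\exp(\Phi^{-1}(t)^2/2)$, where $t$ is either argument. For $C$, it is the conditional density of $Y_1$ given $X_1=x$, which is bounded for bounded $x$ and monotone on $[0,1]$ for $x\notin[0,1]$. Consequently $|\Delta(p,q)|\le L|pq|$ with a constant $L$. (If $|p|,|q|>1/4$, use $|\Delta|\le1$.)

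Let $s_1,s_2,s_0$ be the values of $-S_{uu},-S_{ww},S_{uw}$ at $(1/2,1/2)$ for $\sigma=\sigma_\infty$. For $J$ we have $s_1s_2=\rho^2s_0^2$. Hence Proposition 4.1 gives $\sqrt{s_1s_2}>\kappa s_0$ in both cases. Choose a small $\eta>0$ such that the form
$$\mathcal Q(a,b)=\tfrac12(s_1-\eta)a^2+\tfrac12(s_2-\eta)b^2-(\kappa s_0+\eta)ab$$
is positive definite. Then choose $\tau>0$ such that, for large $n$ and $|p|,|q|\le\tau$,
$$D_1(p)\ge\tfrac12(s_1-\eta)p^2,\qquad D_2(q)\ge\tfrac12(s_2-\eta)q^2,\qquad|\Delta-s_0pq|\le\eta|pq|.$$
By convexity, $D_i(t)\ge c_\tau t^2$ for $|t|>\tau$, where $c_\tau>0$.

Write $p=p'+p''$ with $p'=p1_{\{|p|\le\tau\}}$, and split $q$ in the same way. Since $\mathsf P(p''\ne0)\to0$, Hölder's inequality gives $\|p''\|_{1+\rho}=o(\sqrt N)$, and likewise for $q''$. Thus $\mathsf Ep'$ and $\mathsf Eq'$ are $o(\sqrt N)$. By Proposition 3.3, $\mathsf E|p''q|+\mathsf E|pq''|=o(N)$. Estimating $\mathsf Ep'q'$ by (III), we see that the left-hand side is at least
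$$\mathcal Q(\|p'\|_2,\|q'\|_2)+c_\tau(\|p''\|_2^2+\|q''\|_2^2)-o(N)\ge cN.\qquad\square$$

We call the indicators of $(-\infty,1/2]$ and $(1/2,\infty)$ *steps*.

**Proposition 4.3.** *Let $k=1$, $\sigma_\infty>0$, and $0<\eta<1/10$. There are $c>0$ and $0<r<1/4$ with the following property. If $f$ and $g$ take values in $[0,1]$ and $|\sigma-\sigma_\infty|,|\mathsf Ef-1/2|,|\mathsf Eg-1/2|\le r$, then either*
$$D(f,g)\ge c(\operatorname{Var}f+\operatorname{Var}g),$$
*or $f$ and $g$ are $\eta$-close to the same step, in the $L^1$ spaces of the distributions of $Y$ and $X$.*

*Proof.* Otherwise there is a sequence of counterexamples with $r,c\to0$, and $D(f_n,g_n)\to0$ along it. Use the notation of (8). By Helly's theorem, we may assume that $a_n\to a$ and $b_n\to b$. Both gaps in (8) tend to zero. Hence $a=b$ is one of the functions (2), and along a subsequence
$$\Pi_n(u,w)\to J(a(u),b(w))\quad\text{for almost all }(u,w).\tag{10}$$

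If $a=1_{(0,1/2)}$, then $f_n,g_n\to1/2$ in $L^2$. This contradicts Proposition 4.2.

Let $a$ be of the third type in (2), and fix a typical $w$. Since $b(w)<1$, the Lipschitz property of $\gamma$ gives $\mathsf P(g_n>w\mid Y)\le1-c'$ for some $c'>0$ and all large $n$. By (10), $J(a(u),b(w))\le(1-c')a(u)$ for almost all $u$. This is impossible, because $J(t,b(w))/t\to1$ as $t\to0$.

Let $a\equiv1/2$, and fix a typical $(u,w)$. Then $f_n$ and $g_n$ differ by $o(1)$ in $L^1$ from the indicators of $\{f_n>u\}$ and $\{g_n>w\}$. Take weak-$*$ limits $\bar f,\bar g$ of these indicators. For $\sigma=\sigma_\infty$ they have means $1/2$, and (10) gives $\mathsf E\bar f\bar g=C(1/2,1/2)$. By Proposition 4.1(i), they are the same step. Weak convergence of $[0,1]$-valued functions to an indicator implies convergence in $L^1$, which is again a contradiction. □

**Theorem 4.1.** *Let $0<\sigma_n\le\sigma_0$, and let $A_n\subset[0,1]^{k_n}$, where the dimensions are arbitrary. If $\mu(A_n)\to1/2$ and $R(A_n)\le(1+o(1))R_*$, then $\mu(A_n\Delta H_n)\to0$ for some half-cubes $H_n$.*

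*Proof.* We may assume that $\sigma_n\to\sigma_\infty$. Let $B$ be an optimal rule for $A$.

*The case $\sigma_\infty>0$.* The end of the proof of Theorem 3.1 shows that $\mathsf P(X\in B)\to1/2$. Hence the sum in (9) tends to zero.

Fix $\eta$, and take $r,c$ from Proposition 4.3. Let $\tau$ be the first $i\le k$ such that either one of $M_{i-1},M_{i-1}'$ differs from $1/2$ by more than $r$, or $f_i$ and $g_i$ are $\eta$-close to the same step. Put $\tau=k+1$ if there is no such $i$. Then
$$\mathsf E\sum_{i<\tau}(\operatorname{Var}f_i+\operatorname{Var}g_i)\to0.\tag{11}$$
The event $\{i<\tau\}$ is determined by the first $i-1$ pairs. By (11) and the orthogonality of martingale increments, $M_{\tau-1}$ and $M_{\tau-1}'$ tend to $1/2$ in probability. Since $M_k\in\{0,1\}$, with probability tending to one we have $\tau\le k$, and $f_\tau,g_\tau$ are $\eta$-close to the same step. A function that is $\eta$-close to a step has variance at least $(1/2-\eta)^2$. So (11) also shows that, with probability tending to one, no $f_i$ or $g_i$ with $i<\tau$ is $\eta$-close to a step.

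Let $\Lambda$ record the first index $i$ for which $f_i$ is $\eta$-close to a step, together with that step. Put $\Lambda=\varnothing$ if there is no such index. Define $\Lambda'$ in the same way from the $g_i$. Then $\Lambda$ is a function of $Y$, $\Lambda'$ is a function of $X$, and $\mathsf P(\Lambda=\Lambda'\ne\varnothing)\to1$.

The largest atom of $\Lambda$ has probability tending to one. Otherwise, along a subsequence, some set $\mathcal V$ of values would have probability bounded away from 0 and 1. The correlation of $1_{\mathcal V}(\Lambda)$ and $1_{\mathcal V}(\Lambda')$ would then tend to one, contrary to (III) and Proposition 4.1(ii).

This atom specifies a coordinate $i$ and a half-cube $H$, and
$$\mu(A\Delta H)=\mathsf E|M_i-1_H(Y)|\le\eta+o(1).$$
Since $\eta$ is arbitrary, the assertion follows.

*The case $\sigma_\infty=0$.* By the Neyman–Pearson lemma, $\gamma(y)=\sigma\Phi^{-1}(\mathsf P(y+\varepsilon\in B))$ is 1-Lipschitz on the cube. Let $E_t=\{\gamma>\sigma t\}$, and let $\operatorname{Per}$ denote the perimeter inside the open cube. We have
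$$R(A)=\int_A\Phi(-\gamma/\sigma)\,d\mu+\int_{A^c}\Phi(\gamma/\sigma)\,d\mu.$$
Hence $\mu(A\Delta E_t)\le R(A)/\Phi(-|t|)$. By the coarea formula,
$$R(A)\ge\int\Phi(-|\gamma|/\sigma)|\nabla\gamma|\,d\mu=\sigma\int_{\mathbb R}\Phi(-|t|)\operatorname{Per}(E_t)\,dt.$$
Recall that $R(A)\le(1+o(1))\sigma\sqrt{2/\pi}$ and $\int\Phi(-|t|)\,dt=\sqrt{2/\pi}$. Choosing $t$ in a sufficiently slowly growing interval, we obtain sets $E$ with $\mu(A\Delta E)\to0$ and $\operatorname{Per}(E)\le1+o(1)$.

Let $\nu$ be the standard Gaussian measure on $\mathbb R^k$, and let $\widetilde E$ be the preimage of $E$ under $y_i=\Phi(r_i)$. For a vector field $W$ we have $\partial_{y_i}(\varphi(r_i)W_i)=\partial_{r_i}W_i-r_iW_i$. Therefore
$$\int_{\widetilde E}\sum_i(\partial_iW_i-r_iW_i)\,d\nu\le\operatorname{Per}(E)\,\sup_r\Big(\sum_i\varphi(r_i)^2W_i^2\Big)^{1/2}.\tag{12}$$
This holds for smooth fields with compact support and, by truncation, for smooth bounded fields with bounded derivatives. In particular, the Gaussian perimeter of $\widetilde E$ is at most $\varphi(0)+o(1)$. By (IV), $\widetilde E$ differs by $o(1)$ in measure from a half-space $\{\langle a,r\rangle<0\}$ with $|a|=1$.

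Take $W_i=a_i(2-\exp(-r_i^2/2))$. The supremum in (12) is at most $\varphi(0)$. The integrand is a sum of independent centered terms, and its $L^2(\nu)$ norm is an absolute constant. We may therefore replace $\widetilde E$ by the half-space at a cost $o(1)$. Conditionally on $\langle a,r\rangle=0$, the coordinate $r_i$ has variance $1-a_i^2$. The divergence theorem now gives
$$\sum_ia_i^2\big(2-(2-a_i^2)^{-1/2}\big)\le1+o(1).$$
Thus $\max_i|a_i|\to1$, and $E$ differs by $o(1)$ in measure from a half-cube. □

We can now prove the main result.

**Theorem 4.2.** *For every $\sigma_0>0$ there is $\delta>0$ such that the following holds for all $k\ge1$, $0<\sigma\le\sigma_0$, and $|v-1/2|\le\delta$. If $\mu(\Omega_0)=v$, then*
$$R(\Omega_0)\ge R_v:=\min_{0\le w\le1}\big(v+w-2C(v,w)\big),$$
*and equality holds if and only if $\Omega_0$ is a slab.*

*Proof.* By Proposition 4.1(i), $R_v$ is the Bayes error of a slab of volume $v$. Suppose the theorem is false. Then there are $\sigma_n\to\sigma_\infty\in[0,\sigma_0]$ and sets $A_n$ of volumes $v_n\to1/2$ that are not slabs and satisfy $R(A)\le R_v$.

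We have $R_v\le(1+o(1))R_*$. For $\sigma_\infty>0$ this follows by continuity. For $\sigma_\infty=0$, note that the rule $\{x_1\le v\}$ has error at most $\sigma\sqrt{2/\pi}$ for the slab $\{y_1\le v\}$. By Theorem 4.1 and symmetry, we may assume that $\mu(A\Delta H)\to0$, where $H=\{y_1\le1/2\}$.

Let $B$ be optimal for $A$, and let $H'=\{x_1\le1/2\}$. Then
$$\mathsf E\big[\,|2\mathsf P(Y\in H\mid X_1)-1|;\ X\in B\Delta H'\big]=\operatorname{err}(H,B)-R_*\to0.$$
The integrand is bounded away from zero when $|X_1-1/2|\ge\eta>0$, uniformly in $\sigma\le\sigma_0$. The density of $X_1$ is at most one. Hence $\mathsf P(X\in B\Delta H')\to0$.

Write $y=(y_1,y')$ and $x=(x_1,x')$, and put
$$f(y')=\mathsf P((Y_1,y')\in A),\qquad g(x')=\mathsf P((X_1,x')\in B).$$
Then $\mathsf Ef=v$, and $f(Y')$ and $g(X')$ tend to $1/2$ in $L^2$. Applying Proposition 4.1(i) to the sections of $A$ and $B$, we get
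$$R(A)\ge\mathsf E[f+g-2C(f,g)].\tag{13}$$

We claim that, for large $n$, the right-hand side of (13) is at least $R_v$, with equality only if $f$ and $g$ are constant. This will finish the proof. Indeed, equality must then hold in (13), so almost every pair of sections consists of two left half-lines or two right half-lines. The distribution of $(Y',X')$ is equivalent to the product of its marginals, so the side is the same for almost all sections. Thus $A$ is a slab, a contradiction.

If $\sigma_\infty>0$, the claim follows from Proposition 4.2 with $S=C$. Let $\sigma_\infty=0$.

For $u\in[0,1]$ and real $z$,
$$d(u,z):=u+\Psi(z)-2C(u,\Psi(z))=K(u-z)-V(z),$$
where
$$K(t)=\mathsf E|t+\sigma G|,\qquad V(z)=\mathsf E\operatorname{dist}(z+\sigma G,[0,1]).$$
To see this, condition on the error: $d(u,z)$ is the mean distance from $u$ to the point of $[0,1]$ nearest to $z+\sigma G$.

We have $K''(t)=2\varphi(t/\sigma)/\sigma$ and $0\le V\le2\varphi(0)\sigma$ on $[0,1]$. Also $V'$ and $V''$ are $o(\sigma)$ uniformly on $[1/5,4/5]$. By the intermediate value theorem, there is $z_0$ with $|z_0-v|\le\sigma$ and $K'(z_0-v)=V'(z_0)$.

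Let $z=\Psi^{-1}(g)\in[-\infty,\infty]$, and let $\bar z$ be the nearest point of $[0,1]$. Replacing $z$ by $\bar z$ changes $d(f,z)$ by at most $\mathsf P(X_1<0)\le\sigma$. Put
$$p=f-v,\qquad q=\bar z-z_0,\qquad N=\mathsf Ep^2+\mathsf Eq^2,\qquad\beta=\mathsf P(|q|>1/4).$$
Then $N\to0$, since $\Psi(t)\to t$ uniformly on $[0,1]$.

Let $h(t)=t^2/\sigma$ for $|t|\le\sigma$ and $h(t)=2|t|-\sigma$ otherwise, and put $\mathcal E=\mathsf Eh(p-q)$. Expand $K$ at $v-z_0$ and $V$ at $z_0$. The linear terms add up to $K'(v-z_0)p$, whose mean is zero. Comparing second derivatives shows that the remainder of $K$ is at least $\varphi(2)h(p-q)$. The remainder of $V$ is at most $o(\sigma)q^2$ if $|q|\le1/4$, and at most $\sigma$ otherwise. Since $d(v,z_0)\ge R_v$,
$$\mathsf E\,d(f,z)-R_v\ge\varphi(2)\,\mathcal E-o(\sigma)N-2\sigma\beta.\tag{14}$$

It remains to bound $\sigma N$ and $\sigma\beta$ by $\mathcal E$. Let $m$ be the least odd integer with $\theta:=\pi/(2m)\le\pi R_*$. Then $m\sigma\to\sqrt{\pi/8}$. Put $G_j=Z_1\cos j\theta+Z_2\sin j\theta$, where $Z_1,Z_2$ are independent standard Gaussian variables. For odd $j$,
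$$p^*(G_0)-q^*(G_j)=[p^*(G_0)-q^*(G_1)]+[q^*(G_1)-p^*(G_2)]+\dots+[p^*(G_{j-1})-q^*(G_j)].$$
Neighboring $G_i$ have correlation $\cos\theta\ge\rho$. Since $h$ is even and convex, Proposition 3.3 and Jensen's inequality give
$$\mathcal E\ge\mathsf E\,h\Big(\frac{p^*(G_0)-q^*(G_j)}j\Big).\tag{15}$$

First take $j=m$. The variables $G_0$ and $G_m$ are independent, and $\mathsf Ep=0$. The argument of $h$ is at most $4\sigma$ in absolute value, and $h(t)\ge t^2/(4\sigma)$ in this range. Hence, for large $n$,
$$\mathcal E\ge\frac N{4\sigma m^2}\ge\frac{\sigma N}2.\tag{16}$$

Next fix $L\ge6$ and take an odd $j\sim m/L$. The correlation of $G_0$ and $G_j$ tends to $\cos(\pi/(2L))<1$. By (II) and Chebyshev's inequality,
$$\mathsf P\big(|p^*(G_0)|>1/8,\ |q^*(G_j)|>1/4\big)=o(N).$$
Also $h(1/(8j))\ge L\sigma/6$ for large $n$. Thus (15) gives $\mathcal E\ge(L\sigma/6)(\beta-o(N))$. Together with (16), this yields $\sigma\beta\le(6/L+o(1))\mathcal E$.

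The right-hand side of (14) is therefore at least $(\varphi(2)-12/L-o(1))\mathcal E$. For a large fixed $L$, it is at least $c\sigma N$ with $c>0$. If $N=0$, then $f$ and $g$ are constant. This proves the claim and the theorem. □

*Remark 4.1.* Let $A$ have finite perimeter, and take for $B$ its extension to $\mathbb R^k$ by repeated reflections in the faces of the cube. The translation estimate for functions of bounded variation gives $R(A)\le\sigma\sqrt{2/\pi}\operatorname{Per}(A)$. The formula for $d$ shows that $R_v\sim\sigma\sqrt{2/\pi}$ as $\sigma\to0$. Since $\delta$ does not depend on $\sigma\le1$, Theorem 4.2 yields $\operatorname{Per}(A)\ge1$ for $|\mu(A)-1/2|\le\delta$ in all dimensions. This is the qualitative form of the result of [18] for the cube.

**Example 4.1.** Some restriction on $v$ is necessary for every $\sigma$ and every $k\ge2$. We have
$$R(\Omega_0)=v-\mathsf E\big(2\mathsf P(Y\in\Omega_0\mid X)-1\big)_+.$$
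Given $X_i=-x$, the density of $Y_i$ is proportional to $\exp(-(xy+y^2/2)/\sigma^2)$. Let $v\to0$.

For the slab $\{y_1\le v\}$, the posterior probability exceeds $1/2$ only if $X_1\le-c_1/v$. This event has probability at most $\exp(-c_2/v^2)$. For the set $\{y_1\le\sqrt v,\ y_2\le\sqrt v\}$, the posterior probability exceeds $3/4$ whenever $X_1,X_2\le-c_3/\sqrt v$. This event has probability at least $\exp(-c_4/v)$. Hence the second set has the smaller Bayes error for small $v$.

The proof of Theorem 4.2 uses compactness and gives no numerical value of $\delta$. It also leaves open whether $\delta$ can be kept away from zero as $\sigma_0\to\infty$.

## Bibliography

1. B. Andrews and J. Clutterbuck, *Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable*, J. Differential Equations **246** (2009), 4268–4283.
2. D. Bakry and M. Ledoux, *Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator*, Invent. Math. **123** (1996), 259–281.
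3. M. Barchiesi, A. Brancolini, and V. Julin, *Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality*, Ann. Probab. **45** (2017), 668–697.
4. F. Barthe and B. Maurey, *Some remarks on isoperimetry of Gaussian type*, Ann. Inst. H. Poincaré Probab. Statist. **36** (2000), 419–434.
5. C. Borell, *Geometric bounds on the Ornstein–Uhlenbeck velocity process*, Z. Wahrsch. Verw. Gebiete **70** (1985), 1–13.
6. C. Borell, *The Ehrhard inequality*, C. R. Math. Acad. Sci. Paris **337** (2003), 663–666.
7. A. De, E. Mossel, and J. Neeman, *Majority is stablest: discrete and SoS*, Theory Comput. **12** (2016).
8. E. Friedgut, G. Kalai, and A. Naor, *Boolean functions whose Fourier transform is concentrated on the first two levels*, Adv. in Appl. Math. **29** (2002), 427–437.
9. F. Glaudo, *On the isoperimetric profile of the hypercube*, Math. Ann. (2024).
10. H. Hadwiger, *Gitterperiodische Punktmengen und Isoperimetrie*, Monatsh. Math. **76** (1972), 410–418.
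11. G. Kindler and R. O'Donnell, *Gaussian noise sensitivity and Fourier tails*, Proc. 27th IEEE Conference on Computational Complexity, 2012.
12. Vu Khac Ky, *The Hellinger conjecture for antipodal Boolean functions*, arXiv:2610.10618, 2026.
13. Vu Khac Ky and Tuan Tran, *Dictators are most informative*, arXiv:2609.24184, 2026.
14. R. L. Plackett, *A reduction formula for normal multivariate integrals*, Biometrika **41** (1954), 351–360.
15. E. Mossel and J. Neeman, *Robust optimality of Gaussian noise stability*, J. Eur. Math. Soc. **17** (2015), 433–482.
16. E. Nelson, *The free Markoff field*, J. Funct. Anal. **12** (1973), 211–227.
17. H. S. Witsenhausen, *On sequences of pairs of dependent random variables*, SIAM J. Appl. Math. **28** (1975), 100–113.
18. L. Yu, *Dimension-free isoperimetry near Gaussian contact points*, arXiv:2610.18351, 2026.
19. B. A. Zalessky and P. V. Lukashevich, *A Bayesian classifier*, Theory Probab. Math. Statist. **78** (2009), 23–35.
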